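# Phase Polynomials Are Necessary: Lower Bounds for Spectral Filtering of General Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral filtering guarantee for asymmetric linear dynamical systems depends on a polynomial that vanishes on the phases of the transition matrix. We prove a converse. If any bank of $N$ filters predicts all rotations of a set of $s$ phases with a given noise amplification, then the phases have such a polynomial of degree $O(N+s)$, and plain autoregression of that order does equally well. At long horizons, order $d^2$ filters are necessary and sufficient for constant amplification in dimension $d$. For convex relaxations with any number of filters, the best possible regret guarantee is $\sqrt{dT}$, up to logarithms.

## 1 Introduction

A linear dynamical system (LDS) $\Theta=(A,B,C,D)$ turns inputs $x_t$ into outputs $y_t$ through a hidden state $h_t\in\mathbb R^d$:
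$$h_t=Ah_{t-1}+Bx_t+\eta_t,\qquad y_t=Ch_t+Dx_t+\xi_t .$$
Spectral filtering predicts $y_t$ by regressing on fixed convolutions of the input. For symmetric $A$, polylogarithmically many filters suffice [6].

Hazan, Lee, Singh, Zhang and Zhang [5] extended the method to general $A$. They modulate the filters by polynomially many phases, add an autoregressive term, and learn over a convex set. With $L$ the total noise energy, their guarantee has the form
$$\mathsf{Regret}(T)\le \tilde O(\sqrt T)+K\cdot L. \tag{1}$$
Both terms depend on the degree and coefficients of a monic polynomial vanishing on the phases of the eigenvalues of $A$. We call this a *phase polynomial*.

One might hope that better filters would remove the polynomial and shrink the bank, or that a better convex set would remove both terms of (1). We determine how far such improvements can go.

### 1.1 Our contributions

Our main result is that no filter bank beats autoregression, for any configuration of phases whose position on the circle is unknown. Suppose $N$ filters achieve loss $(1+K)L+T^{0.9}$ on every rotation of a set of $s$ phases, at a long enough horizon. Then a phase polynomial of degree $O(N+s)$ achieves loss $(1+K)L$, with the same $K$.

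This follows from two matching estimates. Divide the phases into clusters in which they are denser than about $N$ points per turn, and let $k_I$ be the cluster sizes. Then, up to constant factors in $N$,
$$\log(1+K)\ \asymp\ \frac1N\sum_I k_I^2 .$$
The results go beyond earlier work in three ways.

- **Number of filters.** The worst case over $d$-dimensional systems needs order $d\min\{d,\log T\}/\log(1+K)$ filters, and this is sharp. At long horizons, $O(d)$ filters force $K=e^{\Omega(d)}$. The earlier lower bound [12] is linear in the number of modes and assumes bounded linear readouts. Ours allows time-varying filters, nonlinear readouts and unlimited use of past outputs.
- **Polynomials with prescribed zeros.** We get a two-sided estimate for the least norm of a monic polynomial with an arbitrary finite set of prescribed zeros on the circle. The sharp results we know of treat separated zeros or one crowded arc.
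- **Convex relaxations.** A guarantee $R+KL$ obtained by convex relaxation, with $K$ below a small constant, must have $R\gtrsim\min\{d/K,\sqrt{dT/\log T}\}$. Autoregression attains $R\lesssim d\log^2T/K$. So for one input and observation noise, (1) improves to $\tilde O(\sqrt{dT})$ with no second term, and no convex relaxation does better beyond logarithms.

### 1.2 Techniques

Counting the dimension of the impulse responses does not give these bounds. A predictor that sees past outputs can cancel a mode with a notch filter and never represent it. What it cannot avoid is that a notch amplifies noise at other frequencies.

A bank of $N$ filters has about $N|I|$ degrees of freedom on a randomly placed arc $I$. If the arc holds many more modes, some combination of them must be notched out. We merge these constraints into one weight on the circle, and Jensen's inequality adds their costs.

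For the converse, we push each phase into the disk, to a depth set by the nearby clusters. The resulting modes decay fast enough for a polynomial of low degree to cancel them. Moving the zeros back to the circle costs only the total depth.

### 1.3 Related work

The closest work on filter banks is by Ran-Milo, Assos and Hazan [12]. For noiseless systems with $k$ hard modes, they show that $\tilde O(k)$ parameters suffice and $k$ filters are necessary. Marsden and Hazan [8] obtain polylogarithmic noiseless loss for spectra in a sector. Both upper bounds allow exponentially large autoregressive coefficients, which are harmless only without noise. Phase rank [14] is a sufficient condition inspired by phase polynomials. Other guarantees for marginally stable systems appear in [3, 13].

Halász [4] found monic polynomials of degree $\tau$ with a zero on the circle and norm at most $e^{2/\tau}$. Later work [16, 1, 15] shows that $k$ zeros cost a factor $1+ck/\tau$, that $k$ excess zeros on one arc cost $e^{ck^2/\tau}$, and that both bounds are sharp. Ostrovskii [11] determines the worst-case $\ell_2$ norm of one-sided reproducing filters.

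We borrow several ideas. The local dimension count goes back to Landau [7], and the use of Jensen's inequality to Szegő. Sums of squares over crowded intervals come from Beurling–Malliavin theory, and our choice of depths is in the spirit of Nazarov's lemma [9]. The Christoffel function in Appendix B is the one used in [11]. The rational notch filter in Appendix C is classical [10].

## 2 Preliminaries

### 2.1 Setting

Outputs are scalar and $h_0=0$. A *run* is a pair of sequences with $\|x_t\|\le1$ and $|y_t|\le1$ for $t\le T$. Let $y^\Theta$ be the noiseless response of $\Theta$ to $x$, and put $L=\|y-y^\Theta\|^2$. Every run is then produced by $\Theta$ with observation noise of energy $L$.

Our lower bounds remain valid if process noise is also allowed. Our upper bounds are claimed for observation noise only.

The regret against $\Theta$ is $\|\hat y-y\|^2-L$. A predictor is *$(K,\varepsilon)$-accurate* for $\Theta$ if on every run
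$$\|\hat y-y\|^2\le(1+K)L+\varepsilon .$$
Let $\mathcal C_d$ be the class of systems of hidden dimension at most $d$ such that:

1. $A$ has spectral radius at most $1$;
2. $A$ is diagonalized by some $\Psi$ with $\|\Psi\|_F\|\Psi^{-1}\|_F\le T$;
3. $B,C,D$ have spectral norm at most $1$.

All our hard instances have normal $A$.

### 2.2 Filter banks and convex relaxations

**Definition 1.** A *bank of $N$ filters* consists of vectors $\phi_{t,1},\dots,\phi_{t,N}\in\mathbb R^t$ for each $t\le T$. Its features at time $t$ are the vectors $\sum_{u=0}^{t-1}\phi_{t,j}(u)x_{t-u}$. A *readout* computes $\hat y_t$ as any measurable function of $t$, these features, and $y_1,\dots,y_{t-1}$. The bank is $(K,\varepsilon)$-accurate for $\Theta$ if some readout is. The readout may depend on $\Theta$.

**Definition 2.** For scalar inputs, a *linear predictor* is $\hat y=\mathbf Px+\mathbf My$, with $\mathbf P$ lower triangular and $\mathbf M$ strictly lower triangular. A *$(K,R)$-relaxation* is a convex set $\mathcal K\ni0$ of linear predictors such that:

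1. every single-input system in $\mathcal C_d$ has a $(K,R)$-accurate predictor in $\mathcal K$;
2. some online algorithm has expected regret at most $R$ against $\mathcal K$ on every run.

Such a relaxation guarantees regret $2R+KL$. The analysis of [5] has this form.

An *autoregression of order $\tau$* is a predictor $\hat y_t=\sum_{j=1}^\tau\beta_jy_{t-j}+\sum_{j=0}^\tau P_jx_{t-j}$. It uses $\tau+1$ filters. The following is essentially Appendix A.1 of [5].

**Lemma 3.** *If $p$ is real and monic of degree $\tau$ and $p(A)=0$, then some autoregression of order $\tau$ has loss at most $\|p\|_\infty^2L$.*

*Proof.* Let $z$ act as the delay. Put $q(z)=z^\tau p(1/z)$ and $G(z)=D+C(I-zA)^{-1}B$. For $u\ge\tau$, the coefficient of $z^u$ in $q(z)(I-zA)^{-1}$ is $A^{u-\tau}p(A)=0$. So $\hat y=(1-q)y+(qG)x$ has order $\tau$. Its error is $q(y-y^\Theta)$, and Parseval's identity gives the bound. ∎

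### 2.3 Notation

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(\varphi)=e^{2\pi i\varphi}$, and $|\varphi|$ is the distance to $0$ in $\mathbb T$. For $\frac12\le r\le1$ we have $|1-re(\varphi)|\asymp1-r+|\varphi|$.

Integrals and norms of functions are over the unit circle with total mass one. Unmarked norms are $L^2$ norms. For a space $U$ of functions with orthonormal basis $(f_j)$, put
$$\chi_U(z)=\sum_j|f_j(z)|^2=\max_{f\in U,\ \|f\|\le1}|f(z)|^2,\qquad\text{so that}\quad\int\chi_U=\dim U .$$

## 3 Construction

Let $S=\{\theta_1,\dots,\theta_s\}\subset\mathbb T$. Identify $\mathbb R^{2s}$ with $\mathbb C^s$, and let $\Theta_S$ be the system
$$h_t(i)=e(\theta_i)h_{t-1}(i)+x_t(i),\qquad y_t=s^{-1/2}\,\mathrm{Re}\sum_ih_t(i)+\xi_t .$$
Here $A$ is a direct sum of plane rotations, $B=I$, $\|C\|=1$ and $D=0$. The hard family consists of the rotations $\Theta_{S+\theta}$ for $\theta\in\mathbb T$.

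**Definition 4.** Let $\nu>s$. A half-open dyadic arc $I\subset\mathbb T$ is *heavy* if $k_I:=|S\cap I|\ge\nu|I|$. The *clusters* are the maximal heavy arcs. The *cluster energy* is
$$\mathcal E_\nu(S)=\frac1\nu\sum_{\text{clusters }I}k_I^2 .$$

The clusters are disjoint and cover $S$. The whole circle is not heavy, so each cluster has a parent that is not heavy. Therefore
$$\nu|I|\le k_I<2\nu|I|,\qquad \frac1{2\nu}<|I|\le\frac12 . \tag{2}$$
Raising $\nu$ refines the clusters, so
$$\nu\,\mathcal E_\nu(S)\ \text{ is nonincreasing in }\nu. \tag{3}$$
The energy lies between $s/\nu$, attained by well-separated phases, and $s^2/\nu$, attained by one tight cluster. We write $\varphi_I$ for the center of $I$.

## 4 Analysis

**Theorem 5 (Main).** *Let $S\subset\mathbb T$ have $s\ge1$ points, and let $T\ge T_0(S,N)$. Suppose a bank of $N$ filters is $(K,T^{0.9})$-accurate for every $\Theta_{S+\theta}$. Then some monic polynomial $p$ of degree $O(N+s)$ vanishes on $e(S)$ and satisfies*
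$$\|p\|_\infty^4\le1+K .$$
*Consequently, every $\Theta_{S+\theta}$ has an autoregression of order $O(N+s)$ that is $(K,0)$-accurate at every horizon.*

In the notation of [5], the phase assumption then holds for $e(S)$ with $\tau=O(N+s)$, $R_\infty\le(1+K)^{1/4}$ and $R_1\le\sqrt{\tau+1}\,(1+K)^{1/4}$.

The next two subsections state the two halves of the proof. The last two treat the worst case and convex relaxations. The four results are proved in Appendices A to D, in that order.

### 4.1 Lower bound for filter banks

**Theorem 6.** *There is an absolute constant $c_1$ such that the following holds. Let $\nu\ge c_1(N+s)$. Let the points of $S$ be at least $\gamma/\nu$ apart, where $0<\gamma\le1$, and let $k_*$ be the largest cluster size. Assume*
$$T\ge\big(\nu(2/\gamma)^{k_*}\big)^{c_1}.$$
*If a bank of $N$ filters is $(K,T^{0.9})$-accurate for every $\Theta_{S+\theta}$, then $\log(1+K)\ge\mathcal E_\nu(S)/64$.*

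### 4.2 Phase polynomials of small norm

**Theorem 7.** *There is an absolute constant $c_2\ge1$ such that, for every $\nu>s$, some monic $p$ of degree at most $c_2\nu$ vanishes on $e(S)$ and has $\log\|p\|_\infty\le c_2\,\mathcal E_\nu(S)$.*

*Proof of Theorem 5.* Apply Theorem 6 with $\nu=c_1(N+s)$, and Theorem 7 with $\nu'=256c_2\nu$. By (3),
$$\log\|p\|_\infty\le c_2\,\mathcal E_{\nu'}(S)\le\mathcal E_\nu(S)/256\le\tfrac14\log(1+K).$$
Given $\theta$, rotate the zeros of $p$ by $\theta$ and multiply by the polynomial with conjugate coefficients. The product is real and monic, annihilates the transition matrix of $\Theta_{S+\theta}$, and has sup norm at most $\|p\|_\infty^2$. Apply Lemma 3. ∎

**Corollary 8.** *Let $M_\tau(S)$ be the least value of $\log\|p\|_\infty$ over monic $p$ of degree $\tau$ vanishing on $e(S)$. For an absolute constant $c$ and all $\tau>cs$,*
$$c^{-1}\mathcal E_{c\tau}(S)\le M_\tau(S)\le c\,\mathcal E_{\tau/c}(S).$$

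*Proof.* The upper bound is Theorem 7, after multiplying by a power of $z$. For the lower bound, the last proof turns $p$ into a bank of $2\tau+1$ filters with $1+K=\|p\|_\infty^4$ at every horizon. Apply Theorem 6. ∎

### 4.3 The number of filters in the worst case

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds. Let $\kappa=\log(1+K)$, and suppose $2\le d\le T^c$ and $T^{-c}\le\kappa\le c\min\{d,\log T\}$. Then the smallest bank that is $(K,T^{0.9})$-accurate for all of $\mathcal C_d$ has size*
$$N\asymp\frac{d\min\{d,\log T\}}{\kappa}.$$
*Autoregression of this order is $(K,1)$-accurate.*

### 4.4 Regret of convex relaxations

The algorithm of [5] pays only logarithmically in regret for its many filters, because it restricts the weights to a mixed-norm ball. The next theorem limits this approach for every choice of convex set.

**Theorem 10.** *There is an absolute constant $c>0$ such that the following holds for $T\ge2$ and $4\le d\le cT/\log T$.*

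1. *If $0\le K\le c$, every $(K,R)$-relaxation has $R\gtrsim\min\{d/K,\ \sqrt{dT/\log T}\}$.*
2. *If $1/T\le K\le1$, there is a $(K,R)$-relaxation with $R\lesssim d\log^2T/K$ and a polynomial-time algorithm.*

The best system in hindsight has $L\le T$, since the zero system does. So the best worst-case guarantee $2R+KT$ lies between orders $\sqrt{dT/\log T}$ and $\sqrt{dT}\log T$.

This is a cost of the relaxation. Exponential weights over a grid of eigenvalues and residues has regret $O(d\log T)$, in exponential time [2].

## 5 Conclusion

When the position of the phases is unknown, a small noise-robust filter bank exists only if a short phase polynomial of small norm does. The cluster energy says when that happens. Using many filters under a convex constraint cannot bring the guarantee below $\sqrt{dT}$, up to logarithms.

These bounds concern comparator classes. They do not rule out learners that adapt their filters to the data. Theorem 6 uses as many inputs as hidden states, and we leave its single-input form open, along with the logarithmic gap in Theorem 10.

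## Appendix A. Proof of the lower bound for filter banks

Write $\mathcal E=\mathcal E_\nu(S)$, $\rho=1-1/\nu$ and $\omega_i=e(\theta_i+\theta)$. The clusters are rotated by $\theta$ along with $S$. In this appendix we parametrize the circle by $z=e(-\varphi)$, so that $1/(1-\rho\omega_iz)$ peaks at $\varphi=\theta_i+\theta$.

### A.1 The response of one cluster

Let $\mathrm{GM}(f)=\exp\big(|I|^{-1}\int_I\log|f|\big)$ be the geometric mean of $|f|$ on $I$.

**Lemma 11.** *Let $I$ be a cluster of size $k$, let $a(z)=\prod_{i\in I}(1-\rho\omega_iz)$, and let $q$ be a polynomial of degree less than $k/2$. Write*
$$g=\frac qa=\sum_{i\in I}\frac{\alpha_i}{1-\rho\omega_iz},$$
*and suppose $\mathrm{GM}(g)=e^k$. Then, for an absolute constant $c_3\ge1$:*

1. *$|g|^2\le(c_3|I|/\ell)^{k+1}$ at every point at distance $\ell\ge|I|$ from the center of $I$;*
2. *$\sum_i|\alpha_i|\le(c_3/\gamma)^k$.*

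*Proof.* We first show that if $w\in\mathbb C$ is within distance $\ell'\ge|I|$ of every point of the arc $e(-I)$, then
$$|q(w)|\le O(\ell'/|I|)^{\deg q}\,\mathrm{GM}(q). \tag{4}$$
It suffices to treat one factor $z-\zeta$. Let $z_0$ be a point of the closed arc nearest to $\zeta$. On the arc, $|z-\zeta|$ is at least $|z_0-\zeta|$ and at least $|z-z_0|/2$. Hence $\mathrm{GM}(z-\zeta)\gtrsim|z_0-\zeta|+|I|$. Since $|w-\zeta|\le\ell'+|z_0-\zeta|$, (4) follows.

By (2), $1-\rho<2|I|$, so every factor of $a$ is $O(|I|)$ on $I$. Thus $\mathrm{GM}(q)=e^k\,\mathrm{GM}(a)\le O(|I|)^k$.

At distance $\ell\ge|I|$ from the center, every factor of $a$ has modulus $\gtrsim\ell$. So (4) gives $|g|\le O(1)^k(|I|/\ell)^{k-\deg q}$. Part 1 follows because $k-\deg q\ge(k+1)/2$.

For part 2, we have
$$\alpha_i=\frac{q(1/(\rho\omega_i))}{\prod_{j\in I,\,j\ne i}(1-\omega_j/\omega_i)}.$$
By (4) and (2), the numerator has modulus at most $O(k/\nu)^k$. If $l$ points of the cluster precede the $i$th, the denominator has modulus at least
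$$(4\gamma/\nu)^{k-1}\,l!\,(k-1-l)!\ \ge\ (2\gamma/\nu)^{k-1}(k-1)! .$$
Since $k\le\nu$, we get $|\alpha_i|\le O(1/\gamma)^k$. Sum over $i$. ∎

### A.2 Adding the costs of the clusters

**Lemma 12.** *There is an absolute constant $c_4$ such that the following holds. Let $U$ be a complex space of polynomials of dimension at most $N$, and let $\nu\ge c_4(N+s)$. For a set of $\theta$ of measure at least $1/2$, every polynomial $p$ with $p(0)=1$ and all $P_1,\dots,P_s\in U$ satisfy*
$$\|p\|^2+3s(c_3/\gamma)^{2k_*}\delta^2\ge e^{\mathcal E/4},\qquad\text{where }\ \delta=\max_i\Big\|P_i-\frac p{1-\rho\omega_iz}\Big\| .$$

*Proof.* Let $\Lambda\ge4c_3$ be a constant to be fixed below, and put $c_4=40\Lambda$. Let $I^*$ be the arc concentric with $I$ of length $\Lambda|I|$. This length is at most $\Lambda s/\nu<1$.

*Choice of rotation.* Call $I$ *starved* if $\int_{I^*}\chi_U\le k_I/10$. For uniform $\theta$, this integral has mean at most $N\Lambda|I|\le k_I/40$. So each cluster is starved with probability at least $3/4$. By Markov's inequality again, with probability at least $1/2$,
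$$\frac1\nu\sum_{I\text{ starved}}k_I^2\ge\mathcal E/2 . \tag{5}$$
Fix such a $\theta$.

*One constraint for each starved cluster.* The functions $g=q/a$ with $\deg q<k_I/2$ form a space of dimension at least $k_I/2$. Consider the linear map $g\mapsto P_g=\sum_i\alpha_iP_i\in U$. Some $g\ne0$ satisfies
$$\int_{I^*}|P_g|^2\le\tfrac15\|P_g\|^2 .$$
This is clear if the map has a kernel. Otherwise, an orthonormal basis of its image has at least $k_I/2$ members, and their total squared norm on $I^*$ is at most $k_I/10$.

Call this function $g_I$, and scale it so that $\mathrm{GM}(g_I)=e^{k_I}$. The norm of $P_{g_I}$ on $I^*$ is at most half its norm off $I^*$. By Lemma 11, $\|P_{g_I}-pg_I\|\le\delta_1:=(c_3/\gamma)^{k_*}\delta$. Therefore
$$\|pg_I\|_{L^2(I^*)}\le\tfrac12\|pg_I\|_{L^2(\mathbb T\setminus I^*)}+\tfrac32\delta_1 .$$
By Cauchy–Schwarz,
$$\int_{I^*}|pg_I|^2\le\int_{\mathbb T\setminus I^*}|pg_I|^2+3\delta_1^2 . \tag{6}$$

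*The tails are small.* Put $v=\sum_I|g_I|^2\mathbf 1_{\mathbb T\setminus I^*}$, summing over starved clusters. A point outside $I^*$ is at distance $\ell\ge\Lambda|I|/2\ge\Lambda/(4\nu)$ from the center of $I$. There, Lemma 11 and (2) give
$$|g_I|^2\le2^{1-k_I}\Big(\frac{c_3k_I}{\nu\ell}\Big)^2\lesssim(\nu\ell)^{-2}.$$
The centers are $1/(2\nu)$-separated, so $v\lesssim1/\Lambda$ everywhere. There are at most $\nu\mathcal E$ clusters, so $\int v\lesssim\mathcal E/\Lambda$. Fix $\Lambda$ so that $v\le1/2$ and $\int v\le\mathcal E/8$.

*Jensen's inequality.* Define the weight
$$w=1-v+\sum_{I\text{ starved}}|g_I|^2\mathbf 1_{I^*}.$$
Summing (6) gives $\int|p|^2w\le\|p\|^2+3s\delta_1^2$. We have $w\ge|g_I|^2$ on each starved $I$, and $w\ge1-v\ge e^{-2v}$ everywhere. By (2) and (5),
$$\int\log w\ge\sum_{I\text{ starved}}2k_I|I|-2\int v\ge\mathcal E/4 .$$
Finally, $\int\log|p|\ge\log|p(0)|=0$. Hence $\int|p|^2w\ge\exp\int\log(|p|^2w)\ge e^{\mathcal E/4}$. ∎

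### A.3 Proof of Theorem 6

Taking $c_1$ large makes $T$ large. We use $\mathcal E\ge1/\nu$ throughout.

*A Gaussian run.* Fix $\theta$. Draw all real coordinates of $h_1,\dots,h_T$ independently from $\mathcal N(0,\varsigma^2)$, where $\varsigma^2=1/(320s\log T)$. Use the inputs $x_t=h_t-Ah_{t-1}$, which produce these states. Draw the $\xi_t$ independently from $\mathcal N(0,\sigma^2)$, where $\sigma^2=T^{-1/20}$.

Except with probability at most $T^{-10}$, all $\|h_t\|$ and $|\xi_t|$ are at most $1/2$, so $(x,y)$ is a run. Clipping the accurate readout to $[-1,1]$ does not increase its loss on runs. By Cauchy–Schwarz, the exceptional event then adds at most $1$ to its expected loss.

Let $\sigma^2V_t(\theta)$ be the least mean squared error of any readout at time $t$. We conclude that
$$\frac1T\sum_tV_t(\theta)\le1+K+2T^{-1/20}. \tag{7}$$

*The best readout.* The data are jointly Gaussian and centered, so the best readout is linear. Its error has the form
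$$\sum_{u<t}p_uy_{t-u}-s^{-1/2}\,\mathrm{Re}\sum_i\sum_{u<t}P_i(u)x_{t-u}(i).$$
Here $p_0=1$, and each $P_i$ lies in the complex span $U_t$ of the filters at time $t$. Regard these sequences as polynomials, and write
$$(1-\omega_iz)P_i=p-E_i-b_iz^t,\qquad\deg E_i<t . \tag{8}$$
The error then equals $\sum_up_u\xi_{t-u}+s^{-1/2}\,\mathrm{Re}\sum_{i,u}E_i(u)h_{t-u}(i)$. Therefore
$$V_t=\|p\|^2+\Gamma^2\sum_i\|E_i\|^2\ge1,\qquad\Gamma^2=\frac{\varsigma^2}{s\sigma^2}=\frac{T^{1/20}}{320s^2\log T}\ge1 .$$
As an infimum of continuous functions of $\theta$, $V_t$ is measurable.

*Removing the truncation.* Let $t>T/2$. Evaluating (8) at $z=\bar\omega_i$ gives $|b_i|\le2\sqrt{TV_t}$. Replace $z$ by $\rho z$ in (8), which increases no $L^2$ norm, and divide by $1-\rho\omega_iz$. This gives
$$\Big\|P_i(\rho z)-\frac{p(\rho z)}{1-\rho\omega_iz}\Big\|\le\nu\big(\Gamma^{-1}+2\sqrt T\,e^{-T/(2\nu)}\big)\sqrt{V_t}.$$

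Apply Lemma 12 to $U=\{P(\rho z):P\in U_t\}$, which does not depend on $\theta$. By hypothesis, $s$, $\nu$ and $(c_3/\gamma)^{k_*}$ are all at most $T^{O(1/c_1)}$. So for large $c_1$, the error term in the lemma is at most $V_t/(8\nu)\le V_t\mathcal E/8$. Hence $V_t(\theta)\ge e^{\mathcal E/8}$ on a set of $\theta$ of measure at least $1/2$.

*Averaging.* This holds for at least half of the times $t$, and $V_t\ge1$ always. Averaging (7) over $\theta$ gives
$$1+K+2T^{-1/20}\ge\tfrac34+\tfrac14e^{\mathcal E/8}\ge e^{\mathcal E/32}.$$
For large $c_1$ we have $2T^{-1/20}\le\mathcal E/64$. Since $e^{2u}-u\ge e^u$ for $u\ge0$, it follows that $1+K\ge e^{\mathcal E/64}$. ∎

## Appendix B. Proof of the bound on phase polynomials

Here $z=e(\varphi)$, $\omega_i=e(\theta_i)$ and $\mathcal E=\mathcal E_\nu(S)$.

### B.1 Moving the phases into the disk

**Lemma 13.** *There are $\delta_i\in(0,1/2]$ such that, with $\mu_i=(1-\delta_i)\omega_i$,*
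$$\sum_i\delta_i\lesssim\mathcal E\qquad\text{and}\qquad\sum_i\frac{1-|\mu_i|^2}{|z-\mu_i|^2}\lesssim\nu\quad\text{for all }|z|=1 .$$

*Proof.* Take $\delta_i=\Delta(\theta_i)$, where
$$\Delta(\varphi)=\max_{\text{clusters }I}\frac{|I|^3}{(|I|+|\varphi-\varphi_I|)^2}.$$
This function is $2$-Lipschitz, at most $1/2$, and at least $4|I|/9$ on each cluster $I$. So for fixed $\varphi$, both $\Delta(\psi)$ and $\Delta(\psi)+|\varphi-\psi|$ vary by at most a constant factor as $\psi$ ranges over a cluster. Since $k_I<2\nu|I|$, we can bound sums by integrals:
$$\sum_i\delta_i\lesssim\nu\int\Delta\le2\nu\sum_I|I|^2\le2\mathcal E,$$
$$\sum_i\frac{1-|\mu_i|^2}{|z-\mu_i|^2}\lesssim\sum_i\frac{\delta_i}{(\delta_i+|\varphi-\theta_i|)^2}\lesssim\nu\int\frac{\Delta(\psi)\,d\psi}{(\Delta(\psi)+|\varphi-\psi|)^2}. \tag{9}$$

It remains to bound the last integral. Put $\ell=|\varphi-\psi|$. Let $I$ attain the maximum at $\psi$, and put $u=|I|+|\psi-\varphi_I|\ge\Delta(\psi)$. Then
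$$\Delta(\varphi)\ge\frac{|I|^3}{(u+\ell)^2}=\Delta(\psi)\Big(\frac u{u+\ell}\Big)^2\ge\frac{\Delta(\psi)^3}{(\Delta(\psi)+\ell)^2}.$$
So the integrand in (9) is at most $\Delta(\varphi)^{1/3}(\Delta(\psi)+\ell)^{-4/3}$. The Lipschitz bound gives $\Delta(\varphi)+\ell\le3(\Delta(\psi)+\ell)$. Thus the integral is at most a constant times
$$\int_0^\infty\Delta(\varphi)^{1/3}(\Delta(\varphi)+\ell)^{-4/3}\,d\ell=3 .\qquad∎$$

### B.2 Proof of Theorem 7

Let $\nu_1\asymp\nu$, with $\nu_1\ge\nu$, bound the second sum in Lemma 13. Put $\tau=\lceil16\nu_1\rceil$.

*The damped modes have short memory.* Let $\mathcal M$ be the span of the functions $1/(1-\bar\mu_iz)$, and let $b=\prod_i\frac{z-\mu_i}{1-\bar\mu_iz}$. The Takenaka–Malmquist functions
$$\frac{\sqrt{1-|\mu_i|^2}}{1-\bar\mu_iz}\prod_{j<i}\frac{z-\mu_j}{1-\bar\mu_jz}$$
form an orthonormal basis of $\mathcal M$. So on the circle,
$$\chi_{\mathcal M}=\sum_i\frac{1-|\mu_i|^2}{|z-\mu_i|^2}=\frac{zb'}b\le\nu_1 .$$
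Let $g=\sum_ug_uz^u\in\mathcal M$. The rational function $g/b$ has all its poles in the open disk and vanishes at infinity, so it has only negative frequencies. Since $|b|=1$ on the circle,
$$0\ge\langle z(g/b)',\,g/b\rangle=\sum_uu|g_u|^2-\int\chi_{\mathcal M}|g|^2 .$$
Thus $\sum_uu|g_u|^2\le\nu_1\|g\|^2$.

Write $g=f+z^\tau\tilde g$ with $\deg f<\tau$. Then $\tilde g\in\mathcal M$ and $\|\tilde g\|^2\le\|g\|^2/16$. On the circle, therefore,
$$|f|^2\le\nu_1(\|g\|+\|\tilde g\|)^2\le2\nu_1\|f\|^2\le\tfrac\tau8\|f\|^2 . \tag{10}$$

*Moving the zeros back.* Among polynomials of degree less than $\tau$, let $V$ be those vanishing at all $\omega_i$, and $V'$ those vanishing at all $\mu_i$. The orthogonal complement $W$ of $V'$ consists of the truncations $f$ above. Hence
$$\chi_{V'}=\tau-\chi_W,\qquad\chi_W\le\tau/8,\qquad\int\chi_W\le s,$$
where the middle bound is (10).

Put
$$\Phi(z)=\prod_i\Big(1-\frac{\delta_i}2\Big)\frac{z-\omega_i}{z-\mu_i}.$$
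On the circle,
$$|z-\mu_i|^2=\delta_i^2+(1-\delta_i)|z-\omega_i|^2\ge(1-\delta_i/2)^2|z-\omega_i|^2,$$
so $|\Phi|\le1$. Multiplication by $\Phi$ therefore maps $V'$ into $V$ without increasing norms. It follows that $\chi_V\ge|\Phi|^2\chi_{V'}$.

Now $Q=\chi_V/\tau$ is a trigonometric polynomial of degree less than $\tau$. It takes values in $[0,1]$ and vanishes on $e(S)$. Also,
$$\int\log Q\ge2\sum_i\log(1-\delta_i/2)+\int\log(1-\chi_W/\tau)\ge-2\sum_i\delta_i-\frac{2s}\tau\ge-O(\mathcal E).$$

*Factorization.* By the Fejér–Riesz theorem, $Q=|q|^2$ for a polynomial $q$ of degree less than $\tau$ with all its zeros in the closed unit disk. By Jensen's formula, the leading coefficient of $q$ has modulus $\exp(\frac12\int\log Q)$. Dividing by this coefficient gives a monic $p$ that vanishes on $e(S)$ and has $\|p\|_\infty\le e^{O(\mathcal E)}$. ∎

## Appendix C. Proof of the worst-case filter count

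### C.1 Two autoregressive predictors

**Lemma 14.** *Let $T$ be large, $d\le T$, and $1/(2T)\le\kappa\le\min\{d,\log T\}$, where $\kappa=\log(1+K)$. Every $\Theta\in\mathcal C_d$ has:*

1. *a $(K,0)$-accurate autoregression of order $O(d^2/\kappa)$;*
2. *a $(K,1)$-accurate autoregression of order $O(d\log T/\kappa)$, with coefficients of norm $T^{O(1)}$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $A$, with multiplicity.

Part 1 is the usual product of Halász polynomials. Apply Theorem 7 to one point and multiply by the conjugate polynomial. This gives a real monic $H$ of degree $l=O(d/\kappa)$ with $H(1)=0$ and $\|H\|_\infty\le e^{\kappa/(2d)}$. Put
$$p(z)=\prod_i\lambda_i^lH(z/\lambda_i),$$
reading a factor as $z^l$ when $\lambda_i=0$. Then $p$ is real and monic, and $p(A)=0$ by Cayley–Hamilton. By the maximum principle in $\lambda_i$, each factor has modulus at most $\|H\|_\infty$ on the circle. Apply Lemma 3.

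For part 2, let $r=e^{-\kappa/(4d)}$ and
$$\Phi(z)=\prod_i\frac{1-\lambda_iz}{1-r^2\lambda_iz}.$$
With $w=r\lambda_iz$, the $i$th factor is $r^{-1}(r-w)/(1-rw)$. So $|\Phi|\le r^{-d}$ on the disk $|z|\le1/r$. Let $G$ be the transfer function. Diagonalizing $A$ shows that $\Phi G$ is analytic on this disk and bounded by $2Tr^{-d}/(1-r)$.

The predictor $(1-\Phi)y+(\Phi G)x$ has error $\Phi(y-y^\Theta)$, whose norm is at most $e^{\kappa/4}\sqrt L$. By Cauchy's estimate, its coefficients at lag $u$ are at most $2Tr^{u-d}/(1-r)$. Here $1-r\gtrsim T^{-2}$ and $r^{-d}\le T$. So dropping all lags beyond some $\tau=O(d\log T/\kappa)$ changes each prediction by at most $T^{-2}$. The resulting loss is at most
$$\big(e^{\kappa/4}\sqrt L+T^{-3/2}\big)^2\le e^\kappa L+\frac{T^{-3}}{1-e^{-\kappa/2}}\le(1+K)L+1 .\qquad∎$$

### C.2 Proof of Theorem 9

The upper bound is Lemma 14.

For the lower bound, put $s=\lfloor d/2\rfloor$. Let $k$ be the largest power of two not exceeding $\min\{s,\log_2T/(2c_1)\}$. Let $\nu$ be the least power of two that is at least $c_1(N+s)$. If $\nu>T^{1/(2c_1)}$ and $c$ is small, then $N$ already exceeds the claimed bound, which is at most $T^{3c}$. So we may assume $(\nu2^k)^{c_1}\le T$.

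Choose $\lfloor s/k\rfloor$ dyadic arcs of length $k/\nu$, no two of them siblings. Let $S$ be the set of multiples of $1/\nu$ in these arcs. The chosen arcs are heavy and no longer arc is, so they are the clusters.

Theorem 6 with $\gamma=1$ gives $\kappa\ge sk/(128\nu)$. Thus $N+s\gtrsim sk/\kappa$. Since $k\asymp\min\{d,\log T\}$, the ratio $k/\kappa$ is large when $c$ is small. Hence $N\gtrsim sk/\kappa$. ∎

## Appendix D. Proof of the bounds for convex relaxations

### D.1 The upper bound

Let $\mathcal K$ be a Euclidean ball of radius $W=T^{O(1)}$ containing the autoregressions of Lemma 14(2). They use $q=O(d\log T/K)$ features in $[-1,1]$. For such features and labels in $[-1,1]$, the Vovk–Azoury–Warmuth forecaster has regret at most $1+q\log(1+TW^2)$ against the ball [2, Section 11.8]. This proves part 2 of Theorem 10.

### D.2 The hard distribution

Let $\upsilon>0$ be a small constant. The implied constants below do not depend on it. Put
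$$s=\lfloor d/4\rfloor,\qquad m=\Big\lfloor\upsilon\min\Big\{\frac1K,\sqrt{\frac T{s\log T}}\Big\}\Big\rfloor,\qquad J=sm .$$
If $c$ is small in terms of $\upsilon$, then $m\ge1$. Also $J\le\upsilon T$. It suffices to derive a contradiction from $R\le\upsilon J$.

*Modes.* With $r=1-1/(2J)$, define the impulse responses
$$g_j(u)=(r^u-r^{2u})\cos(\pi ju/J),\qquad j=1,\dots,J .$$
Let $\mathbf G_j$ be the $T\times T$ matrix of causal convolution by $g_j$. The transfer function $\hat g_j$ is the average, over $w=e^{\pm i\pi j/J}z$, of
$$\frac{r(1-r)w}{(1-rw)(1-r^2w)}.$$
This expression has modulus $O\big(J/(1+J|\arg w|)^2\big)$. So $\sum_j|\hat g_j|\lesssim J$ everywhere on the circle, and $\int|\hat g_j|\lesssim1$. By Cauchy–Schwarz,
$$\Big\|\sum_jv_jg_j\Big\|^2\lesssim J\|v\|^2\qquad\text{for all }v\in\mathbb R^J. \tag{11}$$
On $J\le u<2J$ we have $r^u-r^{2u}\gtrsim1$, and the squared cosine has average at least $1/2$. With (11), this gives $\|\mathbf G_j\|_F^2\asymp JT$.

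*Systems.* Split the indices into $m$ groups of size $s$. For signs $\sigma\in\{\pm1\}^J$ and a group $b$, put
$$\mathbf H_b=\frac1{2s}\sum_{j\in b}\sigma_j\mathbf G_j .$$
This is the response matrix of a system in $\mathcal C_d$. Its $A$ is a direct sum of $2s$ damped rotations, and $B,C$ are unit vectors. By (11), the rows of $\mathbf H_b$ have squared norm $O(m)$. The pointwise bound on $\sum_j|\hat g_j|$ gives
$$\Big\|\sum_b\mathbf H_b^\top\mathbf H_b\Big\|_{\mathrm{op}}\lesssim m^2 . \tag{12}$$

*Data.* Draw $\sigma$ and $x\in\{\pm1\}^T$ uniformly and independently. By Hoeffding's inequality, there is $H\asymp\sqrt{m\log T}$ with $H\ge1$ such that the event
$$\mathcal G=\{\|\mathbf H_bx\|_\infty\le H\text{ for all }b\}$$
has probability at least $1-T^{-20}$. Put $\alpha=\sqrt{s/(mT)}$ and
$$\mu=\mathbf 1_{\mathcal G}\,\alpha\sum_b\mathbf H_bx=\frac{\mathbf 1_{\mathcal G}}{2\sqrt{JT}}\sum_j\sigma_j\mathbf G_jx .$$
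Then $\|\mu\|_\infty\le\alpha mH=O(\upsilon)$, which we may take to be at most $1/2$. Given $(\sigma,x)$, draw the $y_t\in\{\pm1\}$ independently with means $\mu_t$.

For each $\sigma$ and $b$, fix a predictor $(\mathbf P_b,\mathbf M_b)\in\mathcal K$ that is $(K,R)$-accurate for $\mathbf H_b$. Since $\alpha m\le1$ and $0\in\mathcal K$, the predictor $\mathbf 1_{\mathcal G}\,\alpha\sum_b(\mathbf P_b,\mathbf M_b)$ belongs to $\mathcal K$. Let $f$ be its vector of predictions, and $\hat y$ the algorithm's. Given $(\sigma,x)$, neither $f_t$ nor $\hat y_t$ depends on $y_t$. Hence
$$R\ge\mathbb E\|\hat y-\mu\|^2-\mathbb E\|f-\mu\|^2 . \tag{13}$$

### D.3 The comparator tracks the mean

We apply accuracy to three kinds of runs.

- Take zero input and uniformly random output signs. As $\mathbf M_b$ has zero diagonal, this gives $\|\mathbf M_b\|_F^2\le KT+R\le2\upsilon T/m$.
- Take zero input and any output $w\in[-1,1]^T$. This gives $\|\mathbf M_bw\|\le3\sqrt T$.
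- On $\mathcal G$, take the noiseless run $(x,\mathbf H_bx)/H$. This shows that $\zeta_b=\mathbf P_bx+\mathbf M_b\mathbf H_bx-\mathbf H_bx$ has norm at most $H\sqrt R$.

Off $\mathcal G$ we have $f=\mu=0$. On $\mathcal G$,
$$f-\mu=\alpha\sum_b\zeta_b-\alpha\sum_b\mathbf M_b\mathbf H_bx+\alpha\sum_b\mathbf M_b\mu+\alpha\sum_b\mathbf M_b(y-\mu).$$
We bound the expected squared norm of each term on $\mathcal G$, using $\alpha^2m^2T=J$.

The first is at most $(\alpha mH)^2R\le\upsilon J$. For the second, condition on $\sigma$ and use (12):
$$\alpha^2\Big\|\sum_b\mathbf M_b\mathbf H_b\Big\|_F^2\lesssim\alpha^2m^2\sum_b\|\mathbf M_b\|_F^2\lesssim\upsilon J .$$
The third is at most $9J(\alpha mH)^2\lesssim\upsilon^2J$. The fourth is at most $\alpha^2m^2\cdot2\upsilon T/m\le2\upsilon J$. Therefore
$$\mathbb E\|f-\mu\|^2\lesssim\upsilon J . \tag{14}$$

### D.4 No algorithm tracks the mean

We use the standard bound of prediction error by mutual information. Put $\bar\mu_t=\mathbb E[\mu_t\mid x,y_{<t}]$. Bounding relative entropy by $\chi^2$ divergence, and using $|\bar\mu_t|\le1/2$,
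$$I(\sigma;y_t\mid x,y_{<t})\le\tfrac43\,\mathbb E(\mu_t-\bar\mu_t)^2\le\tfrac43\,\mathbb E(\mu_t-\hat y_t)^2 .$$
Let $Z_j=\langle y,\mathbf G_jx\rangle$. Sum over $t$, then use independence of the signs, Pinsker's inequality and Cauchy–Schwarz:
$$\mathbb E\|\hat y-\mu\|^2\ge\frac34\sum_jI(\sigma_j;Z_j)\ge\frac38\sum_j\frac{(\mathbb E\sigma_jZ_j)^2}{\mathbb EZ_j^2}. \tag{15}$$

For the numerator, the complement of $\mathcal G$ is negligible, so
$$\mathbb E\sigma_jZ_j=\frac{\|\mathbf G_j\|_F^2}{2\sqrt{JT}}+O(T^{-10})\gtrsim\sqrt{JT}.$$
For the denominator,
$$\mathbb EZ_j^2\le\|\mathbf G_j\|_F^2+\frac1{4JT}\,\mathbb E\sum_i\langle\mathbf G_ix,\mathbf G_jx\rangle^2 .$$
For $0\le u<T$, let $w_u$ be the inner product of $\mathbf G_jx$ with $x$ delayed by $u$ steps. Then $\langle\mathbf G_ix,\mathbf G_jx\rangle=\sum_ug_i(u)w_u$. By the dual form of (11), the sum over $i$ is $O(J\|w\|^2)$.

Each $w_u$ is a quadratic form in random signs. Its trace is $(T-u)g_j(u)$, and its Frobenius norm is at most $\|\mathbf G_j\|_F$. Hence
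$$\mathbb E\|w\|^2\le T^2\|g_j\|^2+2T\|\mathbf G_j\|_F^2\lesssim JT^2,$$
and so $\mathbb EZ_j^2\lesssim JT$.

Now (15) gives $\mathbb E\|\hat y-\mu\|^2\ge c_5J$ for an absolute constant $c_5>0$. With (13) and (14), we get $R\ge(c_5-O(\upsilon))J$. For small $\upsilon$ this contradicts $R\le\upsilon J$, which proves part 1 of Theorem 10. ∎
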